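\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\seeproof}{\noindent PROOF. See Appendix \ref{sec:proof}. \hfill $\Box$\vspace{1em}}
\newcommand{\proofof}[1]{\vspace{1em}\noindent\textbf{PROOF of #1}\hspace{0.6em}}

\title{Sharp rates for autoregressive approximations of the Wiener-Hopf equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wiener-Hopf equations of a stationary time series are often solved after replacing the spectral density by that of the best fitting autoregression of order $p$. Subba Rao and Yang bounded the resulting error, at each frequency, by $O(p^{1-K})$. They assumed a spectral density bounded away from zero and infinity, and autocovariances with $\sum|r|^K|c(r)|<\infty$ for some $K>1$. We show that the correct rate is $o(p^{-K})$, for all $K\geq0$, and we then remove both assumptions.

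For every purely nondeterministic time series, the worst-case error in a weighted $L_s$ distance, $s<2/3$, has the exact order $(\sum_{k>p}\alpha_k^2)^{1/2}$, where $\alpha_k$ are the partial autocorrelations. Given a non-increasing envelope $|\alpha_k|\leq\tau_k$, the rate $o(p^{-K})$ is guaranteed at almost every frequency if and only if $\sum(k^K\tau_k\log k)^2<\infty$. The approximate solutions can diverge almost everywhere even when the fitted spectral densities and their factors converge uniformly. The bounds apply to long memory, non-invertible and multivariate time series.
\end{abstract}

\section{Introduction}\label{sec:intro}

Predicting a random variable from the infinite past of a stationary time series leads to a semi-infinite Toeplitz system. Its solution by spectral factorization goes back to \citet{WH31} and \citet{Wie49}. The factorization is seldom available in closed form, and a common remedy is to use the factor of a fitted autoregression. This paper determines how quickly the resulting filter approaches the true one. We begin by recalling the problem and what is known about it.

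Let $\{X_t\}$ be a real, centered, second order stationary time series with autocovariances $c(r)$ and spectral density $f(\omega)\sim\sum_r c(r)e^{ir\omega}$, and let $\mathcal{H}_0$ be the closed span of $\{X_t:t\leq0\}$. Suppose for now that
\begin{equation}\label{eq:bounded}
0<\inf_\omega f(\omega)\leq\sup_\omega f(\omega)<\infty.
\end{equation}
A centered target $Y$ with finite variance then has a projection $\sum_{j\geq0}h_jX_{-j}$ onto $\mathcal{H}_0$. With $g_\ell=\cov(Y,X_{-\ell})$, its coefficients solve the Wiener-Hopf equations
\begin{equation}\label{eq:WH}
g_\ell=\sum_{j=0}^\infty h_jc(\ell-j)\qquad\ell\geq0.
\end{equation}
Write $f=\sigma^2|\phi|^{-2}$, where $\phi(\omega)=1-\sum_{j\geq1}\phi_je^{ij\omega}$ is the AR$(\infty)$ transfer function and $\sigma^2$ the innovation variance. Put $H(\omega)=\sum_{j\geq0}h_je^{ij\omega}$ and $G_+(\omega)=\sum_{\ell\geq0}g_\ell e^{i\ell\omega}$. The solution of (\ref{eq:WH}) is $H=\sigma^{-2}\phi[\phi^*G_+]_+$. Here $^*$ is complex conjugation, and $[\cdot]_+$ retains the terms of a Fourier series with non-negative index.

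Let $\phi^{(p)}(\omega)=1-\sum_{j=1}^p\phi_{p,j}e^{ij\omega}$ and $\sigma_p^2$ be the transfer function and residual variance of the best fitting AR$(p)$ model. Its spectral density is $f_p=\sigma_p^2|\phi^{(p)}|^{-2}$. Solving (\ref{eq:WH}) with $f_p$ in place of $f$ gives
\begin{equation}\label{eq:Hp}
H_p=\sigma_p^{-2}\phi^{(p)}[\phi^{(p)*}G_+]_+.
\end{equation}
\citet{SRY23} expressed $H$ and $H_p$ through linear prediction and deconvolution. From these expressions and the inequality of \citet{Bax62} they obtained an approximation theorem (their Theorem 3.1): if (\ref{eq:bounded}) holds and $\sum_r|r|^K|c(r)|<\infty$ for some $K>1$, then
\begin{equation}\label{eq:SRY}
|H(\omega)-H_p(\omega)|\leq C\Big[p^{1-K}\sup_\ell|g_\ell|+p^{-K}|G_+(\omega)|\Big].
\end{equation}
We are not aware of a sharper bound for $H-H_p$. The closest later work treats a different approximation, the predictor based on the last $p$ observations. For this predictor, \citet{Yan23} bounds the $\ell_1$ error of the coefficients by a tail term plus $o(p^{-K})$ when the target is an absolutely summable filter of $\{X_t\}$. The latter term becomes $o(p^{1-K})$, with $K\geq1$, when the filter is only square summable. That paper and \citet{IY23} also cover certain long memory models.

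We show that the error $H-H_p$ is governed by the partial autocorrelations $\alpha_k=\phi_{k,k}$, and that neither (\ref{eq:bounded}) nor summability of $c(r)$ is needed. In Section \ref{sec:expansion} we expand the error in backward prediction residuals. This gives upper and lower bounds of the same order,
\begin{equation}\label{eq:delta}
\delta_p=(1-\sigma^2/\sigma_p^2)^{1/2},
\end{equation}
for every purely nondeterministic time series, with constants that do not depend on the series.

Section \ref{sec:approx} returns to the pointwise setting of (\ref{eq:SRY}). Over all time series with $|\alpha_k|\leq\tau_k$, where $\tau_k$ is non-increasing, we prove that $H-H_p=o(p^{-K})$ almost everywhere for every target if and only if
\begin{equation*}
\sum_{k=1}^\infty(k^K\tau_k\log k)^2<\infty.
\end{equation*}
Under the hypotheses of (\ref{eq:SRY}) we obtain $o(p^{-K})$ at each frequency where the series $G_+$ converges, and this cannot be improved. The gain is larger for power law decay. If (\ref{eq:bounded}) holds and $c(r)=O(|r|^{-\beta})$, then (\ref{eq:SRY}) needs $\beta>2$ and gives $p^{2-\beta+\epsilon}$. Our result needs $\beta>1/2$ and gives $p^{1/2-\beta+\epsilon}$ almost everywhere. We finish with the multivariate case, which \citet{SRY23} did not treat. All proofs are collected in the Appendix.

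\section{An expansion of the approximation error}\label{sec:expansion}

\subsection{Notation and assumptions}

Throughout, $z=e^{i\omega}$ and $\int A=(2\pi)^{-1}\int_{-\pi}^\pi A(\omega)d\omega$. We write $\langle A,B\rangle=\int AB^*$ and $\|A\|_s=(\int|A|^s)^{1/s}$. The Hardy spaces of the unit disc are denoted by $\HH^s$. Analytic functions are identified with their radial limits, and $\widehat A(0)$ is the constant term of the power series of $A$. For integrable $A$ with Fourier coefficients $A_j$, we let $[A]_+$ be the analytic function $\sum_{j\geq0}A_j\zeta^j$, $|\zeta|<1$, and on the circle we put $[A]_-=A-[A]_+$.

We use two classical inequalities \citep{Dur70}. By Kolmogorov's inequality, $[A]_+\in\HH^s$ for $0<s<1$, with
\begin{equation}\label{eq:Kol}
\|[A]_+\|_s\leq C_s\|A\|_1.
\end{equation}
By Jensen's inequality, for $s>0$ and $A\in\HH^s$,
\begin{equation}\label{eq:Jensen}
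\log|\widehat A(0)|\leq\int\log|A|\leq\log\|A\|_s.
\end{equation}

\begin{assumption}\label{assum:A}
The time series $\{X_t\}$ is purely nondeterministic, that is, it has a spectral density $f$ with $\int\log f>-\infty$.
\end{assumption}

Under Assumption \ref{assum:A}, $f=|D|^2$, where $D=\sigma/\phi$ is an outer function in $\HH^2$ with real coefficients. Moreover, $\sigma_p\downarrow\sigma>0$, so $\delta_p\to0$. Starting from $\phi^{(0)}=1$ and $\sigma_0^2=c(0)$, the fitted models obey the Durbin-Levinson recursion
\begin{equation}\label{eq:DL}
\phi^{(k)}=\phi^{(k-1)}-\alpha_kz^k\phi^{(k-1)*},\qquad\sigma_k^2=(1-\alpha_k^2)\sigma_{k-1}^2.
\end{equation}

\subsection{The exact order of the error}

We first define $H$ and $H_p$ without (\ref{eq:bounded}). Let $\{\varepsilon_t\}$ be the innovations of $\{X_t\}$. The projection of $Y$ onto $\mathcal{H}_0$ is $\sigma^{-1}\sum_{j\geq0}u_j\varepsilon_{-j}$, where $U=\sum_{j\geq0}u_jz^j$ satisfies $\|U\|_2^2\leq\var(Y)$. Every $U\in\HH^2$ with real coefficients arises in this way, from a target with variance $\|U\|_2^2$. Under the spectral isometry $X_{-j}\mapsto z^j$, the projection has the transfer function
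\begin{equation*}
H=U/D.
\end{equation*}
Since $g_\ell=\langle fH,z^\ell\rangle$ and $fH=D^*U$ is integrable, we have $G_+=[D^*U]_+$. We define $H_p$ by (\ref{eq:Hp}), where the bracket deletes the finitely many negative powers in $\phi^{(p)*}G_+$. Comparing coefficients shows that $[\phi^{(p)*}G_+]_+=[\phi^{(p)*}D^*U]_+$. Hence
\begin{equation}\label{eq:white}
DH_p=b_p[b_p^*U]_+,\qquad\text{where}\quad b_p=D\phi^{(p)}/\sigma_p.
\end{equation}
Under (\ref{eq:bounded}) these are the functions of Section \ref{sec:intro}. In that case each real square summable sequence $\{g_\ell\}$ comes from a target, namely the one with $U=[G_+/D^*]_+$. Our results therefore include the general equations (\ref{eq:WH}).

Now let $\chi_k=z^kD\phi^{(k)*}/\sigma_k$ for $k\geq0$. This function represents the standardized residual of $X_{-k}$ given $X_{-k+1},\ldots,X_0$.

\begin{lemma}\label{lem:identity}
Suppose Assumption \ref{assum:A} holds. Then $\{\chi_k\}$ is an orthonormal basis of $\HH^2$, and
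\begin{equation}\label{eq:ep}
e_p:=1-\frac{\sigma}{\sigma_p}b_p=-\sum_{k>p}\frac{\sigma}{\sigma_k}\alpha_k\chi_k,\qquad\|e_p\|_2=\delta_p.
\end{equation}
For every target $Y$,
\begin{equation}\label{eq:identity}
(1-\delta_p^2)D(H-H_p)=(e_p-\delta_p^2)U+(1-e_p)[e_p^*U]_+,
\end{equation}
and the constant term of $D(H-H_p)$ is $\langle U,e_p\rangle$.
\end{lemma}
\seeproof

In particular,
\begin{equation}\label{eq:deltaalpha}
\frac{\sigma^2}{c(0)}\sum_{k>p}\alpha_k^2\leq\delta_p^2\leq\sum_{k>p}\alpha_k^2.
\end{equation}
The quantity $\delta_p$ measures the loss in one-step prediction. The next theorem shows that it also gives the worst error over all targets.

\begin{theorem}\label{thm:exact}
For each $0<s<2/3$ there is a constant $C_s$, depending only on $s$, such that for every time series satisfying Assumption \ref{assum:A} and every $p\geq0$,
\begin{equation*}
\delta_p\leq\sup_{\var(Y)\leq1}\big\|f^{1/2}(H-H_p)\big\|_s\leq C_s\delta_p.
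\end{equation*}
\end{theorem}
\seeproof

Thus $H_p\to H$ in measure for every target. In this limiting sense, formula (\ref{eq:Hp}) solves the Wiener-Hopf problem of any purely nondeterministic time series.

\begin{remark}[The range of $s$]
At this level of generality $s$ cannot exceed $2/3$. For $Y=X_0$ we have $H=1$ and $H_p=[f]_+/f_p+O(1)$, while $|[f]_+|\geq f/2$. The distance in Theorem \ref{thm:exact} is therefore infinite whenever $\int f^{3s/2}=\infty$.
\end{remark}

\subsection{A change of density}

The difficult term in (\ref{eq:identity}) is $[e_p^*U]_+$, because the causal part of a product of two square integrable functions need not be integrable. We divide it by one function that depends on $U$ but not on $p$.

\begin{lemma}\label{lem:density}
Let $U\in\HH^2$ and $M=1+[|U|^2]_+$. Then $1\leq|M|<\infty$ almost everywhere, and every square integrable function $h$ satisfies
\begin{equation*}
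\big\|[h^*U]_+/M\big\|_2\leq\|h\|_2.
\end{equation*}
\end{lemma}
\seeproof

This lemma is essentially known. It is a form of the two-weight inequality of \citet{Koo80}, and of the contractivity of the normalized Cauchy transform \citep[Chapter III]{Sar94}. We include a short proof for completeness.

\section{Pointwise rates for autoregressive approximations}\label{sec:approx}

\subsection{The approximation theorem}

By Lemmas \ref{lem:identity} and \ref{lem:density}, both $e_p$ and $[e_p^*U]_+/M$ can be treated as tails of orthogonal series with coefficients at most $|\alpha_k|$. This leads to part (i) below. Part (ii) is a converse for each individual time series, and part (iii) sharpens (\ref{eq:SRY}).

\begin{theorem}[Approximation theorem]\label{thm:approx}
Suppose Assumption \ref{assum:A} holds, and let $\{\lambda_k\}$ be a positive sequence.
\begin{itemize}
\item[(i)] Suppose $\{\lambda_k\}$ is non-decreasing and that
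\begin{equation}\label{eq:cond}
\sum_{k=1}^\infty(\lambda_k\alpha_k\log k)^2<\infty\qquad\text{or}\qquad\sum_{k=1}^\infty|\lambda_k\alpha_k|^q<\infty\ \text{ for some }1\leq q<2.
\end{equation}
Then, for every target, $\lambda_p|H(\omega)-H_p(\omega)|\to0$ for almost every $\omega$.
\item[(ii)] If $\{\lambda_p\delta_p\}$ is unbounded, there is a target with $\limsup_p\lambda_p|H(\omega)-H_p(\omega)|=\infty$ for almost every $\omega$.
\item[(iii)] Suppose $\sum_k|\alpha_k|<\infty$. Then, for every target and every $\omega$ at which $\sum_\ell g_\ell e^{i\ell\omega}$ converges,
\begin{equation}\label{eq:every}
|H(\omega)-H_p(\omega)|\leq C\sum_{k>p}|\alpha_k|\max_{0\leq j\leq k}\Big|\sum_{\ell=j}^\infty g_\ell e^{i\ell\omega}\Big|,
\end{equation}
where $C$ depends only on $f$.
\end{itemize}
\end{theorem}
\seeproof

To compare with (\ref{eq:SRY}) we use Baxter's theorem (\citealp{Bax61}; \citealp[Section 5.2]{Sim05}). For $K\geq0$, it states that $\sum_kk^K|\alpha_k|<\infty$ if and only if (\ref{eq:bounded}) holds and $\sum_r|r|^K|c(r)|<\infty$. The maximum in (\ref{eq:every}) is at most $|G_+(\omega)|+k\sup_\ell|g_\ell|$, so (\ref{eq:every}) implies (\ref{eq:SRY}). But the tails of a convergent series are bounded, and this saves a full power of $p$.

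\begin{corollary}\label{cor:acf}
Suppose (\ref{eq:bounded}) holds and $\sum_\ell g_\ell^2<\infty$.
\begin{itemize}
\item[(i)] If $\sum_r|r|^K|c(r)|<\infty$ for some $K\geq0$, then $H(\omega)-H_p(\omega)=o(p^{-K})$ wherever $\sum_\ell g_\ell e^{i\ell\omega}$ converges, and in particular almost everywhere. For no positive sequence $\epsilon_p\to0$ can $o(p^{-K})$ be replaced by $O(\epsilon_pp^{-K})$.
\item[(ii)] If $\sum_r|r|^{2K}c(r)^2<\infty$ for some $K>0$, then $H(\omega)-H_p(\omega)=o(p^{-K}\log p)$ almost everywhere.
\end{itemize}
\end{corollary}
\seeproof

\begin{remark}[Long memory and non-invertible models]\label{rem:long}
Suppose $\delta_p=O(p^{-K})$ with $K>0$. Summing over dyadic blocks in (\ref{eq:cond}) and using (\ref{eq:deltaalpha}) gives $H-H_p=o(p^{-K}(\log p)^a)$ almost everywhere, for every $a>3/2$. Together with Theorem \ref{thm:approx}(ii), this shows that for each time series the best exponent valid for all targets is the decay exponent of $\delta_p$.

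For an ARFIMA process with memory parameter $0<d<1/2$, we have $|\alpha_k|\sim d/k$ \citep{Ino02}. For $X_t=\varepsilon_t-\varepsilon_{t-1}$, we have $\alpha_k=-1/(k+1)$. Both models violate (\ref{eq:bounded}), and for both the exponent is exactly $1/2$.
\end{remark}

\subsection{A necessary and sufficient condition}

In view of the theorem of \citet{Car66} on Fourier series, one might expect the logarithm in (\ref{eq:cond}) to be removable, at least under (\ref{eq:bounded}). We now show that it cannot be weakened.

\begin{theorem}\label{thm:nec}
Let $\{\tau_k\}$ be positive and non-increasing. Let $\{\lambda_k\}$ be positive and non-decreasing, with $\sup_k\lambda_{2k}/\lambda_k<\infty$. If $\sum_k(\lambda_k\tau_k\log k)^2=\infty$, then there are a time series and a target such that
\begin{itemize}
\item[(a)] $|\alpha_k|\leq\tau_k$ for all $k$;
\item[(b)] $f$ is continuous and positive, $\phi^{(p)}\to\phi$ and $f_p\to f$ uniformly, and $\sum_\ell g_\ell e^{i\ell\omega}$ converges uniformly;
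\item[(c)] $\limsup_p\lambda_p|H(\omega)-H_p(\omega)|=\infty$ for almost every $\omega$.
\end{itemize}
\end{theorem}
\seeproof

Theorems \ref{thm:approx}(i) and \ref{thm:nec} immediately give the following characterization.

\begin{corollary}\label{cor:iff}
Let $\{\tau_k\}$ and $\{\lambda_k\}$ satisfy the positivity, monotonicity and doubling conditions of Theorem \ref{thm:nec}. The following are equivalent.
\begin{itemize}
\item[(i)] For every purely nondeterministic time series with $|\alpha_k|\leq\tau_k$ and every target, $H-H_p=o(1/\lambda_p)$ almost everywhere.
\item[(ii)] $\sum_k(\lambda_k\tau_k\log k)^2<\infty$.
\end{itemize}
The equivalence remains true if (i) is restricted to time series satisfying (\ref{eq:bounded}).
\end{corollary}

Taking $\tau_k=k^{-K-1/2}$ shows that $a=3/2$ is not allowed in Remark \ref{rem:long}. Taking $\tau_k^{-1}=\lambda_kk^{1/2}\log(k+1)$ shows that $q=2$ is not allowed in (\ref{eq:cond}).

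\begin{remark}[Relationship to orthogonal series]
When $G_+=1$, we have $H_p=\phi^{(p)}/\sigma_p^2$. Almost everywhere convergence of $\phi^{(p)}$ under $\sum(\alpha_k\log k)^2<\infty$ is a known consequence of the Menshov-Rademacher theorem (see, for example, \citealp{DY26}). Theorem \ref{thm:approx}(i) carries this argument over to all targets.

Corollary \ref{cor:iff} has the form of the theorem of \citet{Tan57} on orthogonal series with monotone coefficients. There the orthonormal system may be chosen freely, whereas here the system is determined by the time series and the target. Our example uses a signal whose frequency drifts with the lag. This way of producing a logarithm is due to \citet{MTT03}, and a related effect lies behind the counterexamples of \citet{Den26a,Den26b} to the strong nonlinear Carleson conjecture. In Theorem \ref{thm:nec}, by contrast, the polynomials $\phi^{(p)}$ converge uniformly, and the divergence comes from the bracket in (\ref{eq:Hp}).
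\end{remark}

\subsection{Multivariate time series}

Let $X_t$ take values in $\mathbb{R}^m$, with $\cov(X_{-\ell},X_{-j})=c(\ell-j)$ and spectral density matrix $f\sim\sum_rc(r)z^r$. The target $Y$ is still scalar, so $g_\ell=\cov(X_{-\ell},Y)$, $G_+$ and $H$ are column vectors. Let $\Sigma_p$ be the covariance matrix of the best VAR$(p)$ residual $X_0-\sum_{j=1}^p\Phi_{p,j}X_{-j}$, and let $\Sigma=\lim_p\Sigma_p$. With $\phi^{(p)}=I-\sum_{j=1}^p\Phi_{p,j}'z^j$, the analogue of (\ref{eq:Hp}) is
\begin{equation*}
H_p=\phi^{(p)}\Sigma_p^{-1}[\phi^{(p)*}G_+]_+,
\end{equation*}
where $^*$ now denotes the conjugate transpose. Set
\begin{equation*}
\delta_p^2=\tr(I-\Sigma\Sigma_p^{-1}),\qquad\alpha_k^2=\tr(I-\Sigma_k\Sigma_{k-1}^{-1}).
\end{equation*}
Thus $\alpha_k^2$ is the sum of the squared canonical partial correlations at lag $k$.

\begin{theorem}\label{thm:multi}
Suppose $\int\log\det f>-\infty$. For $0<s<2/3$ and all $p\geq0$,
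\begin{equation*}
m^{-1/2}\delta_p\leq\sup_{\var(Y)\leq1}\big\|f^{1/2}(H-H_p)\big\|_s\leq C_{s,m}\delta_p,
\end{equation*}
where $C_{s,m}$ depends only on $s$ and $m$. Parts (i) and (ii) of Theorem \ref{thm:approx} hold as stated, with $|\cdot|$ the Euclidean norm.
\end{theorem}
\seeproof

\appendix
\section{Proofs}\label{sec:proof}

The proofs follow the order of the statements in the main text.

\proofof{Lemma \ref{lem:identity}}
The polynomial $z^k\phi^{(k)*}$ is monic of degree $k$. In $L_2(f)$ it has norm $\sigma_k$ and is orthogonal to all polynomials of lower degree. Hence $\chi_0,\ldots,\chi_p$ is an orthonormal basis of $D\mathcal{P}_p$, where $\mathcal{P}_p$ denotes the polynomials in $z$ of degree at most $p$. The union of these spaces is dense in $\HH^2$ because $D$ is outer. For $k\geq1$, the constant term of $\chi_k$ is $-\sigma\alpha_k/\sigma_k$, and this equals $\langle1,\chi_k\rangle$.

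For $Q\in\mathcal{P}_p$, the Yule-Walker equations give $\int Q\phi^{(p)*}f=\sigma_p^2\widehat Q(0)$. Therefore
\begin{equation*}
\langle DQ,(\sigma/\sigma_p)b_p\rangle=\sigma\widehat Q(0)=\langle DQ,1\rangle.
\end{equation*}
So $(\sigma/\sigma_p)b_p$ is the orthogonal projection of $1$ onto $D\mathcal{P}_p$. Since $\|b_p\|_2=1$, (\ref{eq:ep}) follows.

Multiplying (\ref{eq:white}) by $\sigma^2/\sigma_p^2=1-\delta_p^2$ gives
\begin{equation*}
(1-\delta_p^2)DH_p=(1-e_p)\big(U-[e_p^*U]_+\big).
\end{equation*}
Subtracting this from $(1-\delta_p^2)DH=(1-\delta_p^2)U$ proves (\ref{eq:identity}). Finally, $\widehat{b_p}(0)=\sigma/\sigma_p$. By (\ref{eq:white}), the constant term of $D(H-H_p)$ is $\langle U,1\rangle-(\sigma/\sigma_p)\langle U,b_p\rangle=\langle U,e_p\rangle$. \hfill$\Box$

\proofof{Theorem \ref{thm:exact}}
By (\ref{eq:white}),
\begin{equation}\label{eq:bminus}
D(H_p-H)=(b_p-1)U+b_p[(b_p-1)^*U]_+.
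\end{equation}
We have $\|b_p-1\|_2^2=2(1-\sigma/\sigma_p)\leq2\delta_p^2$. When $\|U\|_2\leq1$, both $(b_p-1)U$ and $(b_p-1)^*U$ thus have $L_1$ norm at most $\sqrt2\delta_p$. Define $t$ by $1/t=1/s-1/2$, so that $0<t<1$. H\"older's inequality and (\ref{eq:Kol}) give
\begin{equation*}
\big\|b_p[(b_p-1)^*U]_+\big\|_s\leq\|b_p\|_2\big\|[(b_p-1)^*U]_+\big\|_t\leq\sqrt2C_t\delta_p.
\end{equation*}
As $|D|=f^{1/2}$, this proves the upper bound. It also shows that $D(H-H_p)\in\HH^s$.

For the lower bound we may assume $\delta_p>0$. The function $U=e_p/\delta_p$ has real coefficients and norm one. By Lemma \ref{lem:identity}, the constant term of $D(H-H_p)$ is then $\delta_p$, and (\ref{eq:Jensen}) completes the proof. \hfill$\Box$

\proofof{Lemma \ref{lem:density}}
Let $W$ be an integrable, non-negative definite matrix function. Then $[W]_+(\zeta)=\int W/(1-\zeta z^*)$ has non-negative definite Hermitian part for $|\zeta|<1$, because $\mathrm{Re}(1-\zeta z^*)^{-1}>0$. In particular $\mathrm{Re}\,M\geq1$. By (\ref{eq:Kol}), $M$ has finite radial limits almost everywhere.

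Taking $W=(U,h)'(U^*,h^*)$ shows that, in the open disc, the Hermitian part of
\begin{equation*}
\mathbf{M}=\begin{pmatrix}M&[h^*U]_+\\ [hU^*]_+&[|h|^2]_+\end{pmatrix}
\end{equation*}
is at least $\mathrm{diag}(1,0)$. For $\xi=(-[h^*U]_+/M,\,1)'$ we have
\begin{equation*}
\xi^*\mathbf{M}\xi=[|h|^2]_+-\frac{[hU^*]_+[h^*U]_+}{M}=:S.
\end{equation*}
Hence $|[h^*U]_+/M|^2\leq\mathrm{Re}\,S$. Since $S$ is analytic, its average over any circle $|\zeta|=\varrho<1$ equals
\begin{equation*}
\widehat S(0)=\|h\|_2^2-\frac{|\langle U,h\rangle|^2}{1+\|U\|_2^2}\leq\|h\|_2^2.
\end{equation*}
Letting $\varrho\uparrow1$ and applying Fatou's lemma proves the result. \hfill$\Box$

\proofof{Theorem \ref{thm:approx}}
\emph{Part (i).} We use two classical facts about an arbitrary orthonormal system $\{\xi_k\}$. The series $\sum x_k\xi_k$ converges almost everywhere if $\sum|x_k\log k|^2<\infty$; this is the Menshov-Rademacher theorem \citep[see][]{KS89}. It also does so if $\sum|x_k|^q<\infty$ for some $q<2$ (\citealp{Men27}; see also \citealp{CK01}).

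Both facts extend to any system for which
\begin{equation}\label{eq:Bessel}
\Big\|\sum_kx_k\xi_k\Big\|_2^2\leq\sum_k|x_k|^2\qquad\text{for all finite sequences }\{x_k\}.
\end{equation}
Indeed, the identity matrix minus the Gram matrix of $\{\xi_k\}$ is non-negative definite. It is therefore the Gram matrix of some functions on a second copy of the circle. Adjoining these functions to the $\xi_k$ gives an orthonormal system on the union of the two circles.

By Lemma \ref{lem:density}, the map $h\mapsto[h^*U]_+/M$ is a conjugate linear contraction on $L_2$. So $\widetilde\chi_k=[\chi_k^*U]_+/M$ satisfies (\ref{eq:Bessel}). Put $\beta_k=-\sigma\alpha_k/\sigma_k$, and note that $|\beta_k|\leq|\alpha_k|$. By (\ref{eq:ep}),
\begin{equation}\label{eq:tails}
e_p=\sum_{k>p}\beta_k\chi_k,\qquad[e_p^*U]_+/M=\sum_{k>p}\beta_k\widetilde\chi_k\qquad\text{in }L_2.
\end{equation}
Under (\ref{eq:cond}), the series $\sum\lambda_k\beta_k\chi_k$ and $\sum\lambda_k\beta_k\widetilde\chi_k$ converge almost everywhere.

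If a numerical series $\sum\lambda_ky_k$ converges, with tails $T_p=\sum_{k>p}\lambda_ky_k$, then summation by parts and monotonicity of $\lambda_k$ give
\begin{equation*}
\Big|\sum_{k>p}y_k\Big|=\Big|\sum_{k>p}\frac{T_{k-1}-T_k}{\lambda_k}\Big|\leq\frac{2}{\lambda_{p+1}}\sup_{k\geq p}|T_k|=o(1/\lambda_p).
\end{equation*}
Hence both functions in (\ref{eq:tails}) are $o(1/\lambda_p)$ almost everywhere. In addition,
$\lambda_p\delta_p^2\leq\lambda_p\delta_p\leq(\sum_{k>p}\lambda_k^2\alpha_k^2)^{1/2}\to0$.
The functions $U$, $M$ and $1/D$ are finite almost everywhere, so the claim follows from (\ref{eq:identity}).

\emph{Part (ii).} Choose $p_n\uparrow\infty$ with $\lambda_{p_n}\delta_{p_n}\geq\exp(2n)$. On the real Hilbert space of functions in $\HH^2$ with real coefficients, the functional $U\mapsto n\langle U,e_{p_n}\rangle/\delta_{p_n}$ has norm $n$. By the uniform boundedness principle, there is such a $U$ with $\|U\|_2=1$ and $|\langle U,e_{p_n}\rangle|\geq\delta_{p_n}/n$ for infinitely many $n$.

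For these $n$, let $R_n=D(H-H_{p_n})/\delta_{p_n}$. Theorem \ref{thm:exact} gives $\int\log^+|R_n|\leq2\int|R_n|^{1/2}\leq C$. Lemma \ref{lem:identity} and (\ref{eq:Jensen}) give $\int\log|R_n|\geq-\log n$. Thus $\int\log^+(1/|R_n|)\leq C+\log n$, and the set where $|R_n|<\exp(-n)$ has normalized measure at most $(C+\log n)/n$.

Pass to a subsequence along which these measures are summable. By the Borel-Cantelli lemma, for almost every $\omega$ we eventually have $\lambda_{p_n}f^{1/2}|H-H_{p_n}|\geq\exp(n)$ along this subsequence.

\emph{Part (iii).} Let $a_k=\phi^{(k)}/\sigma_k$, and let $|P|_1$ be the sum of the absolute values of the coefficients of a polynomial $P$. Since $\sum|\alpha_k|<\infty$ and $\sup_k|\alpha_k|<1$, recursion (\ref{eq:DL}) gives $|a_k|_1\leq C$ and $|a_k-a_{k-1}|_1\leq C|\alpha_k|$. We have
\begin{equation*}
H_k-H_{k-1}=(a_k-a_{k-1})[a_k^*G_+]_++a_{k-1}[(a_k-a_{k-1})^*G_+]_+.
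\end{equation*}
Also, for a real polynomial $P=\sum_{j=0}^kP_jz^j$,
\begin{equation}\label{eq:PG}
[P^*G_+]_+(\zeta)=\sum_{j=0}^kP_j\sum_{\ell\geq j}g_\ell\zeta^{\ell-j}.
\end{equation}
Fix $\omega$ as in the statement, and let $\mu_k$ be the maximum in (\ref{eq:every}). Then $\mu=\sup_k\mu_k$ is finite. Setting $\zeta=z$ in (\ref{eq:PG}) gives $|H_k(\omega)-H_{k-1}(\omega)|\leq C|\alpha_k|\mu_k$.

It remains to check that $H_k(\omega)\to H(\omega)$. By Abel's theorem, the inner sums in (\ref{eq:PG}) are continuous and bounded by $2\mu$ on the radius $\{\varrho z:0\leq\varrho\leq1\}$. So $H_k$ converges uniformly on this radius. Inside the disc the limit is $H$, since $DH_k\to DH$ in $\HH^{1/2}$ by Theorem \ref{thm:exact}. Hence the radial limit $H(\omega)$ exists and equals $\lim_kH_k(\omega)$. Summing the increments over $k>p$ proves (\ref{eq:every}). \hfill$\Box$

\proofof{Corollary \ref{cor:acf}}
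\emph{Part (i).} Baxter's theorem gives $\sum_{k>p}|\alpha_k|=o(p^{-K})$, so the rate follows from (\ref{eq:every}). The series $G_+$ converges almost everywhere by \citet{Car66}.

Given $\epsilon_p\to0$, choose $p_n\uparrow\infty$ with $\epsilon_{p_n}\leq4^{-n}$. Let $\alpha_{p_n+1}=2^{-n}p_n^{-K}$, and let all other $\alpha_k$ vanish. By Verblunsky's theorem \citep[Section 1.7]{Sim05}, every sequence in $(-1,1)$ is the partial autocorrelation function of a stationary time series with $c(0)=1$. By Baxter's theorem, this series satisfies the hypotheses of (i). By (\ref{eq:deltaalpha}), $p^K\delta_p/\epsilon_p$ is unbounded, so Theorem \ref{thm:approx}(ii) applies with $\lambda_p=p^K/\epsilon_p$.

\emph{Part (ii).} Let $\Pi_p$ retain the Fourier coefficients with index greater than $p$, and let $\gamma(k)$ be the Fourier coefficients of $1/f$. Using $\phi-\Pi_p\phi$ as an AR$(p)$ filter gives $\sigma_p^2\leq\sigma^2+\int|\Pi_p\phi|^2f$. Since $\phi=\sigma D^*/f$ and $D^*$ has no positive frequencies, $\Pi_p\phi=\sigma\Pi_p(D^*\Pi_p(1/f))$. Therefore, by (\ref{eq:bounded}),
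\begin{equation}\label{eq:inverse}
\sum_{k>p}\alpha_k^2\leq\log(\sigma_p^2/\sigma^2)\leq C\sum_{k>p}\gamma(k)^2\qquad p\geq0.
\end{equation}
The bounded real functions in the $L_2$ Sobolev space of order $K>0$ are stable under composition with smooth functions \citep[Chapter 5]{RS96}. So $1/f$ lies in this space, that is, $\sum_kk^{2K}\gamma(k)^2<\infty$. Multiplying (\ref{eq:inverse}) by $(p+1)^{2K}-p^{2K}$ and summing gives $\sum_kk^{2K}\alpha_k^2<\infty$. Now apply Theorem \ref{thm:approx}(i), with $\lambda_k=k^K/\log k$ for large $k$. \hfill$\Box$

\proofof{Theorem \ref{thm:nec}}
By scaling we may assume $\lambda_1\geq1$. We take $c(0)=1$ and prescribe $\{\alpha_k\}$ and $\{g_k\}$ in stages $\nu=1,2,\ldots$. Both sequences will consist of short wave packets whose frequency increases with the lag. Coefficients that are not specified are zero.

At the start of stage $\nu$, the coefficients have been fixed up to some lag $k_0$. Initially $k_0=0$. Put $\phi^\circ=\phi^{(k_0)}$ and $G^\circ=\sum_{k\leq k_0}g_kz^k$, and assume inductively that $\|\phi^\circ-1\|_\infty\leq1/2-2^{-\nu}$. The stage uses finitely many blocks of lags $(2^n,2^{n+1}]$ with $n\geq n_0$, where $2^{n_0}>k_0$ and $n_0$ will be taken large.

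In this proof, $C$, $c_0$ and $c_1$ are positive absolute constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n_0\to\infty$. They may depend on $\nu$, $\phi^\circ$ and $G^\circ$. They are uniform in $n\geq n_0$, in the lag, in $\omega$, and in the choices made at later stages.

\medskip
\noindent\emph{Step 1: The packets.} Let
\begin{equation*}
t_n=2^nn^2\lambda_{2^n}^2\tau_{2^{n+1}}^2,\qquad\eta_n=\min(16^{-\nu}t_n,\,1/\nu).
\end{equation*}
By monotonicity and doubling, the sum of $(\lambda_k\tau_k\log k)^2$ over $2^{n+1}\leq k<2^{n+2}$ is at most a fixed multiple of $t_n$. Hence $\sum t_n=\infty$, and so $\sum\eta_n=\infty$. The sum remains infinite when restricted to those $n\geq n_0$ with $\eta_n\geq n^{-2}$.

Take these $n$ in increasing order, and lay half-open intervals $I_n$ of length $\eta_n$ end to end from $0$, stopping just before $\pi$ is passed. Let $\mathcal{N}$ be the finite set of indices used. The intervals are disjoint and cover $[0,\pi-1/\nu)$.

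Fix $n\in\mathcal{N}$. Suppressing $n$ in the notation, put
\begin{equation*}
N=2^n,\qquad J=\lceil(N/\eta_n)^{1/2}\rceil,\qquad A=\frac{4^\nu}{n\lambda_N}.
\end{equation*}
Then $An\leq4^\nu$, $J\leq2nN^{1/2}$ and $J\eta_n\geq2^{n/2}/n$. Let $\theta_1<\cdots<\theta_R$ be the multiples of $2\pi/J$ in the middle third of $I_n$. Since $R\leq J\eta_n/(6\pi)+1$, we have $R\leq J\eta_n$ and $2JR\leq N$ for large $n_0$. Define
\begin{equation*}
F(\omega)=\frac1J\sum_{|k|<J}\Big(1-\frac{|k|}{J}\Big)z^k=\Big(\frac{\sin(J\omega/2)}{J\sin(\omega/2)}\Big)^2,
\end{equation*}
\begin{equation*}
F_j(\omega)=\frac{F(\omega-\theta_j)+F(\omega+\theta_j)}{2},\qquad v_j=z^{N+(2j-1)J}F_j,\qquad V=\sum_{j=1}^Rv_j.
\end{equation*}
The packet $v_j$ has real coefficients, supported on the lags $N+2(j-1)J<k<N+2jJ$. Their absolute values are at most $1/J$ and sum to at most $1$. We set
\begin{equation*}
\sum_{N<k\leq2N}\alpha_kz^k=AV,\qquad\sum_{N<k\leq2N}g_kz^k=2^{-\nu}V.
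\end{equation*}
On this block $|\alpha_k|\leq A/J\leq A(\eta_n/N)^{1/2}\leq\tau_{2N}\leq\tau_k$, which gives (a).

For $\omega\in[-\pi,\pi]$, let $d_j=1+J\big||\omega|-\theta_j\big|$. Then $0\leq F_j\leq Cd_j^{-2}$. By summation by parts, any sum of consecutive terms of $v_j$ has modulus at most $C/d_j$. The $J$ translates of $F$ by multiples of $2\pi/J$ add up to $1$. Thus, for all $\omega$,
\begin{equation}\label{eq:on}
\sum_jF_j\leq1,\qquad\sum_jd_j^{-1}\leq Cn.
\end{equation}
If $|\omega|\notin I_n$, then $d_j\geq J\eta_n/3$ for every $j$, and hence
\begin{equation}\label{eq:off}
\sum_jF_j\leq Cn2^{-n/2},\qquad\sum_jd_j^{-1}\leq3.
\end{equation}
Each $|\omega|$ lies in at most one $I_n$. So, for large $n_0$, the sum of $|v_j|$ over all packets of the stage is at most $2$. It follows that the final series $G_+=\sum g_kz^k$ satisfies $\|G_+\|_\infty\leq2$. It converges uniformly, because partial sums within stage $\nu$ are bounded by $C2^{-\nu}$.

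Finally, a block contributes $A^2\|V\|_2^2\leq A^2$ to $\sum\alpha_k^2$. For large $n_0$, the whole stage therefore contributes at most $2^{-\nu}$.

\medskip
\noindent\emph{Step 2: The Durbin-Levinson recursion.} Fix $\omega$, and let $x$ be the value of $\phi^{(k)}(\omega)$ just before packet $j$. Iterating (\ref{eq:DL}) within the packet gives
\begin{equation*}
\phi^{(k)}=x\sum_{i\text{ even}}S_k^{(i)}-x^*\sum_{i\text{ odd}}S_k^{(i)},\qquad S_k^{(0)}=1,\quad S_k^{(i)}=\sum_{l\leq k}\alpha_lz^l\big(S_{l-1}^{(i-1)}\big)^*,
\end{equation*}
where $l$ runs over the lags of the packet. We have $|S_k^{(1)}|\leq CA/d_j$ and $\sum_l|\alpha_l|\leq A$. Therefore $|S_k^{(i)}|\leq CA^i/d_j$ for all $i\geq1$.

At the end of the packet, $S^{(1)}=Av_j$. Moreover, $Q_j:=S^{(2)}$ is a polynomial in $z$ of degree less than $2J$, with no constant term. For $A\leq1/2$, the packet thus acts as
\begin{equation}\label{eq:packet}
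x\mapsto x-Ax^*v_j+xQ_j+O(|x|A^3/d_j),\qquad|Q_j|\leq CA^2/d_j.
\end{equation}
At intermediate lags the value differs from $x$ by at most $CA|x|$.

The relative change in (\ref{eq:packet}) is at most $C(AF_j+A^2/d_j)$. Summed over the block, this is $O(A)$ by (\ref{eq:on}). When $|\omega|\notin I_n$, it is $O(n^{-2})$ by (\ref{eq:off}). Summed over the stage, it is therefore $O(1/n_0)$. Consequently,
\begin{equation}\label{eq:close}
\|\phi^{(k)}-\phi^\circ\|_\infty=o(1)\qquad\text{uniformly over the lags $k$ of the stage.}
\end{equation}
We take $n_0$ so large that this is at most $2^{-\nu-1}$, which preserves the inductive hypothesis.

It follows that $\phi^{(p)}$ converges uniformly to a function $\phi$ with $|\phi-1|\leq1/2$. Since $\sum\alpha_k^2<\infty$ and $|\alpha_k|<1$, we also have $\sigma_p\downarrow\sigma>0$. Thus $f_p$ converges uniformly to $f=\sigma^2|\phi|^{-2}$. Consider the time series with partial autocorrelations $\{\alpha_k\}$ given by Verblunsky's theorem. As $f_p$ reproduces its autocovariances up to lag $p$, its spectral density is $f$. In particular (\ref{eq:bounded}) holds, so $\{g_k\}$ comes from a target. This gives (b).

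Now let $p=N+2mJ$ be the end of the $m$th packet of block $n$. Put $V_m=\sum_{j\leq m}v_j$ and $Q=\sum_{j\leq m}Q_j$. We add up the increments (\ref{eq:packet}) and use (\ref{eq:close}) to replace each $x$ by $\phi^\circ$. By (\ref{eq:on}), the total error is $o(1)O(A)+O(A^3n)=o(A)$. Hence, uniformly in $\omega$,
\begin{equation}\label{eq:increment}
\phi^{(p)}-\phi^{(N)}=\phi^\circ Q-A\phi^{\circ*}V_m+o(A),\qquad\|Q\|_\infty=O(A).
\end{equation}

\medskip
\noindent\emph{Step 3: The change in $H_p$ within a block.} Let $I_n'$ be the right half of the middle third of $I_n$. Fix $\omega\in I_n'$, let $m$ be the largest index with $\theta_m\leq\omega$, and let $p=N+2mJ$.

We need two bounds for a trigonometric polynomial $T$ of degree at most $4N$. The function $[T]_-$ is the convolution of $T$ with a kernel bounded by $\min(4N,\pi/|\theta|)$. So $\|[T]_-\|_\infty\leq Cn\|T\|_\infty$ and, more precisely, for $0<\eta\leq1$,
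\begin{equation}\label{eq:local}
|[T]_-(\omega)|\leq Cn\sup_{|\theta-\omega|<\eta}|T(\theta)|+C\log(2\pi/\eta)\|T\|_\infty.
\end{equation}
Next, $[z^iT]_--z^i[T]_-$ involves at most $|i|$ coefficients of $T$. So, if $P$ is one of $\phi^\circ$, $\phi^{\circ*}$ and $G^\circ$, then
\begin{equation}\label{eq:commute}
[PT]_-=P[T]_-+O(\|T\|_\infty).
\end{equation}

By (\ref{eq:Hp}),
\begin{equation}\label{eq:HZ}
\sigma_k^2H_k=|\phi^{(k)}|^2G_+-\phi^{(k)}Z_k,\qquad Z_k=[\phi^{(k)*}G_+]_-.
\end{equation}
For $k\leq2N$, only lags up to $2N$ enter $Z_k$. In $Z_k$ we may thus replace $G_+$ by
\begin{equation*}
\widetilde G=G^\circ+2^{-\nu}(W+V),
\end{equation*}
where $W$ is the sum of the packets in the earlier blocks of the present stage. Note that $\|\widetilde G\|_\infty\leq2$. By (\ref{eq:close}),
\begin{equation}\label{eq:ZN}
Z_N=[\phi^{\circ*}G^\circ]_-+[(\phi^{(N)}-\phi^\circ)^*\widetilde G]_-=o(n).
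\end{equation}
The remainder in (\ref{eq:increment}) is a polynomial of degree at most $2N$. Therefore (\ref{eq:increment}) and (\ref{eq:commute}) give
\begin{equation*}
Z_p-Z_N=\phi^{\circ*}[Q^*\widetilde G]_--A\phi^\circ[V_m^*\widetilde G]_-+o(An).
\end{equation*}

We first show that $[Q^*\widetilde G]_-(\omega)=o(An)$. Since $[Q^*]_-=Q^*$, (\ref{eq:commute}) gives $[Q^*G^\circ]_-=O(A)$. Since $\deg Q<2J\leq N$, we have $[Q^*V]_-=0$. By (\ref{eq:off}), applied to the earlier blocks, $W=o(1)$ on $I_n$. So (\ref{eq:local}), with $\eta=\eta_n/3\geq n^{-2}/3$, gives
\begin{equation*}
[Q^*W]_-(\omega)=o(An)+O(A\log n)=o(An).
\end{equation*}

We turn to $[V_m^*\widetilde G]_-$. The bounded function $V_m^*(G^\circ+2^{-\nu}W)$ has only negative frequencies, so it contributes $O(1)$. The product $v_j^*v_i=z^{2(i-j)J}F_iF_j$ has only positive frequencies if $i>j$, and only negative ones if $i<j$. By (\ref{eq:on}), the terms with $i\neq j$ contribute at most $1$ to $|[V_m^*V]_-|$. Writing $\Gamma=\sum_{j\leq m}F_j^2$, we conclude that, at the point $\omega$,
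\begin{equation*}
Z_p-Z_N=-2^{-\nu}A\phi^\circ[\Gamma]_-+o(An).
\end{equation*}

We substitute this and (\ref{eq:ZN}) into (\ref{eq:HZ}). We have $\phi^{(p)}-\phi^{(N)}=O(A)$, $\phi^{(p)}=\phi^\circ+o(1)$ and $[\Gamma]_-=O(n)$. Also, $1-\sigma_p^2/\sigma_N^2\leq A^2$ and $\sigma_N^2H_N=O(n)$. The result is
\begin{equation}\label{eq:main}
\sigma_p^2\big(H_p(\omega)-H_N(\omega)\big)=2^{-\nu}A\phi^\circ(\omega)^2[\Gamma]_-(\omega)+o(An).
\end{equation}

\medskip
\noindent\emph{Step 4: The logarithm.} Since $\Gamma$ is real, the formula for the conjugate function gives
\begin{equation*}
-2\,\mathrm{Im}[\Gamma]_-(\omega)=\frac1{2\pi}\int_0^\pi\big(\Gamma(\omega-u)-\Gamma(\omega+u)\big)\cot(u/2)\,du.
\end{equation*}
We have $0\leq\Gamma\leq1$, and $|\Gamma'|\leq2J$ by Bernstein's inequality. So the range $u\leq2\pi/J$ contributes at most $C$ in absolute value, and the range $u\geq\eta_n/12$ at most $C\log n$.

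Suppose $2\pi/J\leq u\leq\eta_n/12$. Then $\omega-u$ is within $\pi/J$ of some $\theta_j$ with $j\leq m$. As $F\geq4/\pi^2$ on $[-\pi/J,\pi/J]$, this gives $\Gamma(\omega-u)\geq4/\pi^4$. On the other side of $\omega$,
\begin{equation*}
\Gamma(\omega+u)\leq C\sum_{j\leq m}(1+Ju+m-j)^{-4}\leq C(1+Ju)^{-3}.
\end{equation*}
This range therefore contributes at least $c_1\log(J\eta_n)-C$. Since $J\eta_n\geq2^{n/2}/n$, we obtain $|[\Gamma]_-(\omega)|\geq c_0n$ for large $n_0$.

Recall that $|\phi^\circ|\geq1/2$, $\sigma_p\leq1$ and $An=4^\nu/\lambda_N$. By (\ref{eq:main}), we can now fix $n_0$ so large that
\begin{equation}\label{eq:jump}
\lambda_N|H_p(\omega)-H_N(\omega)|\geq c_02^{\nu-3}\qquad\text{for all }n\in\mathcal{N}\text{ and }\omega\in I_n',
\end{equation}
where $p\geq N$ depends on $\omega$ as in Step 3. This completes stage $\nu$.

Let $E_\nu=\bigcup_{n\in\mathcal{N}}I_n'$. This set takes up one sixth of each $I_n$. The $I_n$ have length at most $1/\nu$ and cover $[0,\pi-1/\nu)$. Hence $|E_\nu\cap I|\to|I|/6$ for every interval $I\subset[0,\pi]$. The set $E=\limsup_\nu E_\nu$ then satisfies $|E\cap I|\geq|I|/6$ for all such $I$. By the Lebesgue density theorem, it has full measure in $[0,\pi]$.

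At each $\omega\in E$ where $H$ is finite, (\ref{eq:jump}), the triangle inequality and $\lambda_p\geq\lambda_N$ give $\limsup_k\lambda_k|H(\omega)-H_k(\omega)|=\infty$. All coefficients are real, so the same holds at $-\omega$. This proves (c). \hfill$\Box$

\proofof{Theorem \ref{thm:multi}}
By \citet{WM57}, $f=D^*D$, where $D$ is an outer matrix function with entries in $\HH^2$, real coefficients and $\widehat D(0)=\Sigma^{1/2}$. As before, $H=D^{-1}U$ and $G_+=[D^*U]_+$, where $U$ is now vector valued. Matrix functions are given the $L_2$ norm associated with the Frobenius norm. Define
\begin{equation*}
B_p=(\Sigma^{1/2}\Sigma_p^{-1}\Sigma^{1/2})^{1/2},\qquad b_p=D\phi^{(p)}\Sigma^{-1/2}B_p,\qquad e_p=I-b_pB_p.
\end{equation*}
Then $0<B_p\leq I$, $\widehat{b_p}(0)=B_p$, $\int b_p^*b_p=I$ and $DH_p=b_p[b_p^*U]_+$.

For a vector polynomial $Q$ of degree at most $p$, the Yule-Walker equations give $\int\phi^{(p)*}fQ=\Sigma_p\widehat Q(0)$. Hence $\int(b_pB_p)^*DQ=\Sigma^{1/2}\widehat Q(0)=\int DQ$. So the columns of $b_pB_p$ are the projections of the coordinate vectors onto the space of all such $DQ$. It follows that $\|e_p\|_2^2=\tr(I-B_p^2)=\delta_p^2$. Since these spaces are nested, the increments $e_{k-1}-e_k$ are mutually orthogonal. Their squared norms are
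\begin{equation*}
\beta_k^2:=\tr\big(\Sigma(\Sigma_k^{-1}-\Sigma_{k-1}^{-1})\big)\leq\tr\big(\Sigma_k(\Sigma_k^{-1}-\Sigma_{k-1}^{-1})\big)=\alpha_k^2.
\end{equation*}
Thus $e_p=\sum_{k>p}\beta_k\chi_k$ for orthonormal matrix functions $\chi_k$, where terms with $\beta_k=0$ are omitted.

We have $\|b_p-I\|_2^2=2\,\tr(I-B_p)\leq2\delta_p^2$, and (\ref{eq:bminus}) holds with $I$ in place of $1$. Estimating its entries as in Theorem \ref{thm:exact} gives the upper bound.

The constant term of $D(H-H_p)$ is $\int e_p^*U$. Some column of $e_p$ has norm at least $m^{-1/2}\delta_p$, and the corresponding component of $\int e_p^*U$ is the inner product of $U$ with that column. Taking $U$ proportional to this column and applying (\ref{eq:Jensen}) to this component gives the lower bound. The proof of Theorem \ref{thm:approx}(ii), applied to this column and component for each $p_n$, gives part (ii).

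For part (i), we write
\begin{equation*}
DH_p=(I-e_p)B_p^{-2}\big(U-[e_p^*U]_+\big),\qquad B_p^{-2}=I+O(\delta_p^2).
\end{equation*}
For fixed $i$ and $j$, the $(i,j)$ entries of the $\chi_k$ satisfy (\ref{eq:Bessel}). So do their images under the contraction of Lemma \ref{lem:density} associated with any component of $U$. The proof of Theorem \ref{thm:approx}(i) then shows that all entries of $e_p$ and $[e_p^*U]_+$ are $o(1/\lambda_p)$ almost everywhere. Since also $\delta_p^2=o(1/\lambda_p)$, we get $D(H-H_p)=o(1/\lambda_p)$ almost everywhere. The matrix $D$ is invertible almost everywhere, which completes the proof. \hfill$\Box$

\end{document}
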